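\documentclass[12pt]{article}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{5.5pt}

\title{A Short Proof That Label Noise SGD\\ Prefers Flat Global Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Damian, Ma and Lee proved that stochastic gradient descent (SGD) with label noise comes close to an approximate stationary point of $L+\lambda R$, where $L$ is the training loss and $R$ measures sharpness. Their theorem allows large learning rates and assumes no spectral gap for the Hessian. We give a short proof of it, with the same rates and a weaker condition on the initialization. The potential function is the minimum of $L+\lambda R$ over a small ball around the iterate. We show that SGD moves toward the point where this minimum is attained, which forces the potential to decrease. The argument needs no auxiliary Ornstein--Uhlenbeck process and no regularized trajectory, and it carries no error term from one reference point to the next.
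\end{abstract}

\section{Introduction}

An overparametrized model can fit its training data in many ways, and the noise in SGD influences which fit is found. Label noise is a basic case in which to study this effect, since it does not vanish at zero loss. \citet{blanc} showed that, locally and for small learning rates, it produces a drift that lowers the trace of the Hessian. \citet{haochen} obtained a global result for quadratically parametrized regression.

\citet{damian} proved a global, finite-time theorem for general smooth models: label noise SGD reaches a neighborhood of an approximate stationary point of an explicit regularized loss $\tilde L=L+\lambda R$. They write the iterate as a gradient descent trajectory for $\tilde L$, plus an Ornstein--Uhlenbeck process, plus an error. This description is valid for a limited time, and much of their proof is spent joining successive descriptions together.

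\citet{li} later found a clean derivation of the limiting dynamics as the learning rate tends to zero, and \citet{shalova} studied such limits for general noise injection. The result of \citet{li} is asymptotic and assumes a manifold of minimizers on which the Hessian has constant rank, so it does not imply the theorem of \citet{damian}. There are also convergence results for other perturbed algorithms \citep{ahn} and for two-layer networks \citep{gatmiry}. We know of no proof of the full theorem other than the original one.

This paper gives a shorter one. Let $x$ minimize $\tilde L$ over the ball of radius $r=\tilde\Theta(\sqrt\lambda)$ around the current iterate $\theta$. Unless $\theta$ is already nearly stationary, $x$ lies on the boundary and $-\nabla\tilde L(x)$ points in the direction from $\theta$ to $x$. Linearizing at $x$, we show that SGD gets within $3r/4$ of $x$. The ball around the new iterate then contains a ball of radius $r/4$ around $x$, and hence either a nearly stationary point or a point with a substantially smaller value of $\tilde L$.

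Section~\ref{sec:setup} gives the setting and the theorem. Section~\ref{sec:proof} proves it, with two routine computations placed in Appendix~\ref{sec:missing}. Section~\ref{sec:discussion} identifies the ideas taken from earlier work.

\section{Problem Setup and Main Result}\label{sec:setup}

The algorithm, assumptions and definitions in this section are those of \citet{damian}.

\subsection{Notation}

For $i\in[n]$, let $f_i:\mathbb R^d\to\mathbb R$ be the prediction on the $i$th example, $y_i$ its label, and $e_i=f_i-y_i$ the residual. The training loss is $L=\frac1{2n}\sum_i e_i^2$. Label noise SGD with learning rate $\eta$, batch size $B$ and noise level $\sigma$ is the iteration
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-\frac\eta B\sum_{j=1}^B\bigl(e_{i_j}(\theta_k)-\xi_j\bigr)\nabla f_{i_j}(\theta_k),
\end{equation}
where the indices $i_j\in[n]$ and the perturbations $\xi_j\in\{-\sigma,\sigma\}$ are uniform, independent, and drawn afresh at each step. We write $\|\cdot\|$ for the Euclidean or operator norm and $\Ball(\theta,r)$ for a closed ball.

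\begin{assumption}[Smoothness]\label{asm:smooth}
For every $i$, the maps $f_i$, $\nabla f_i$ and $\nabla^2f_i$ are Lipschitz, with constants $\ell_f$, $\rho_f$ and $\kappa_f$.
\end{assumption}

\begin{assumption}[Learning Rate Separation]\label{asm:eta}
With $\ell=\ell_f^2$, we have $\eta\ell\le2-\nu$ for some $\nu\in(0,1)$.
\end{assumption}

\begin{assumption}[KL]\label{asm:kl}
The minimum of $L$ is $0$, and for some $\mu,\epsilon_{KL}>0$ and $\delta\in(0,1/2]$ we have $L(\theta)\le\mu\|\nabla L(\theta)\|^{1+\delta}$ whenever $L(\theta)\le\epsilon_{KL}$.
\end{assumption}

The Hessian splits as $\nabla^2L=G+E$, with $G=\frac1n\sum_i\nabla f_i\nabla f_i^T$ and $E=\frac1n\sum_ie_i\nabla^2f_i$. Assumption~\ref{asm:smooth} and Cauchy--Schwarz give
\begin{equation}\label{eq:basic}
0\preceq G\preceq\ell I,\qquad \|E\|\le\rho_f\sqrt{2L},\qquad \|\nabla L\|\le\ell_f\sqrt{2L},
\end{equation}
and $\sqrt{2L}$ is $\ell_f$-Lipschitz.

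Constants in $O(\cdot)$ are polynomial in $\mu,\ell_f^{\pm1},\rho_f,\kappa_f,1/\nu,1/\sigma,1/\epsilon_{KL},n,d$. In particular $\eta=O(1)$. The letter $c$ denotes one sufficiently large constant of the same kind, and \emph{constants in $O(\cdot)$ never depend on $c$}. The notation $\tilde\Theta$ also hides $c$ and logarithmic factors.

\subsection{The Implicit Regularizer}

Set
\[
\lambda=\frac{\eta\sigma^2}{B},\qquad R(\theta)=-\frac1{2\eta}\tr\log\Bigl(I-\frac\eta2\nabla^2L(\theta)\Bigr),\qquad \tilde L=L+\lambda R .
\]
As in \citep{damian}, the main text treats $R$ as differentiable where it is defined. Assumption~\ref{asm:smooth} guarantees this only almost everywhere, and Appendix~\ref{sec:lipschitz} shows that this is enough.

\subsection{$(\epsilon,\gamma)$-Stationary Points}

The iterates fluctuate at scale $\sqrt\lambda$, so the small gradient is required at a nearby point.

\begin{definition}\label{def:stat}
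A point $\theta$ is $(\epsilon,\gamma)$-stationary for a function $F$ if $\Ball(\theta,\gamma)$ contains a point $y$ with $\|\nabla F(y)\|\le\epsilon$.
\end{definition}

Below, \emph{stationary} means $(\epsilon,\gamma)$-stationary for $\frac1\lambda\tilde L$.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:smooth}--\ref{asm:kl} hold, and let $\epsilon\in(0,1]$, $\gamma>0$ and $\zeta\in(0,1)$. Put
\[
T=\lceil\eta^{-1}\lambda^{-1-\delta}\rceil,\qquad \iota=\log(8d^2T/\zeta),\qquad r=c\,\iota\sqrt\lambda,
\]
and suppose that
\begin{equation}\label{eq:cond}
r\le\gamma\qquad\text{and}\qquad c\,r^{2+\delta}\le\lambda\epsilon .
\end{equation}
Let $\theta_0$ be within distance $r$ of a point $\theta^*$ with $L(\theta^*)\le\lambda$. Then with probability at least $1-\zeta$, some iterate $\theta_k$ of \eqref{eq:sgd} with $k<T$ is $(\epsilon,\gamma)$-stationary for $\frac1\lambda\tilde L$. Moreover, one can take $k=O(\eta^{-1}\lambda^{-1}\epsilon^{-2})$.
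\end{theorem}

Condition \eqref{eq:cond} reads $c\iota\lambda^{1/2}\le\gamma$ and $c^{3+\delta}\iota^{2+\delta}\lambda^{\delta/2}\le\epsilon$. It is therefore met by the choice $\lambda=\tilde\Theta(\min(\epsilon^{2/\delta},\gamma^2))$ of \citep{damian}. Since $\iota>2$, we also have
\begin{equation}\label{eq:small}
\sqrt\lambda\le r/c\qquad\text{and}\qquad r\le r^\delta\le\epsilon/c\le1/c .
\end{equation}
\citet{damian} assume $\|\theta_0-\theta^*\|=O(\lambda^{(1+\delta)/2})$ and $L(\theta^*)=O(\lambda^{1+\delta})$. As $\lambda^{\delta/2}\le1/c$, this implies our condition on $\theta_0$. Thus Theorem~\ref{thm:main} contains their Theorem~1.

\section{Proof of the Main Result}\label{sec:proof}

Section~\ref{sec:local} shows that SGD moves toward a suitable reference point $x$, and Section~\ref{sec:global} deduces that a potential decreases. We first record the Taylor expansion at $x$. Write $g_i=\nabla f_i(x)$, $H_i=\nabla^2f_i(x)$, $G=G(x)$, and
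\[
S=(2I-\eta G)^{-1},\qquad Q(D)=\frac1n\sum_{i=1}^n\Bigl(H_iDg_i+\frac12\tr(H_iD)\,g_i\Bigr).
\]
Here $\|S\|\le1/\nu$, and $Q$ is a linear map from matrices to vectors of norm $O(1)$.

\begin{proposition}\label{prop:taylor}
On $\cU=\{L<r\}$, the function $R$ is defined and $|R|\le\bar R:=2d\ell/\nu$. For $x\in\cU$ and $\|v\|\le2r$,
\begin{align}
\nabla R(x)&=Q(S)+O\bigl(\sqrt{L(x)}\bigr),\label{eq:gradR}\\
\nabla L(x+v)&=\nabla L(x)+Gv+Q(vv^T)+O\bigl(r\sqrt{L(x)}+r^3\bigr).\label{eq:gradL}
\end{align}
\end{proposition}

The computation is in Appendix~\ref{sec:missing}. All reference points will belong to
\[
\cK=\{x\in\cU:\tilde L(x)\le(1+\bar R)\lambda\},
\]
which contains $\theta^*$. On $\cK$, both $L$ and $|\tilde L|$ are $O(\lambda)$. Because $\sqrt{2L}$ is Lipschitz, every point within $2r$ of $\cK$ has $L=O(r^2)$ and so lies in $\cU$.

\subsection{Local Attraction}\label{sec:local}

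In this subsection $\theta_0$ denotes an arbitrary starting point for \eqref{eq:sgd}.

\begin{lemma}\label{lem:local}
Suppose that
\begin{equation}\label{eq:aligned}
x\in\cK,\qquad\|\theta_0-x\|=r,\qquad\nabla\tilde L(x)=\alpha(\theta_0-x),\qquad\alpha\ge\frac{\lambda\epsilon}{2r},
\end{equation}
and let $m=\lfloor1/(2\eta\alpha)\rfloor$. Then $m\ge1$, and $\|\theta_m-x\|\le3r/4$ with probability at least $1-2d^2m\exp(-\iota)$.
\end{lemma}

\paragraph{The time scale.}
Let $\tau=\eta m$. By \eqref{eq:basic} and \eqref{eq:gradR}, $\alpha r=\|\nabla\tilde L(x)\|=O(\sqrt\lambda)$, so $\alpha=O(1/c)$. For large $c$ we get $\alpha\le1$ and $\eta\alpha\le\nu/6$. Hence $\alpha\tau\in[1/3,1/2]$ and $m\ge2/\nu$. Next, \eqref{eq:cond} gives $r^{1+\delta}\le2\alpha/c$. Since $\|\nabla L(x)\|\le\alpha r+O(r^2)$ and $L(x)<r\le\epsilon_{KL}$, Assumption~\ref{asm:kl} yields
\[
L(x)=O\bigl(\alpha r^{1+\delta}+r^{2+2\delta}\bigr)=O(\alpha^2/c).
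\]
Using $\delta\le1/2$, we conclude that
\begin{equation}\label{eq:time}
\tau r^2\le\tau r^{3/2}\le1/c\qquad\text{and}\qquad\tau\sqrt{L(x)}=O(1/\sqrt c).
\end{equation}

\paragraph{Coordinates.}
Work in an orthonormal basis in which $G=\operatorname{diag}(s_1^2,\dots,s_d^2)$ with $s_a\ge0$. Then $A=I-\eta G$ is diagonal, with entries $q_a=1-\eta s_a^2\in[\nu-1,1]$. For all $i,a,t$,
\begin{equation}\label{eq:spec}
|(g_i)_a|\le\sqrt n\,s_a,\qquad 1-|q_a|\ge\frac\nu2\eta s_a^2,\qquad\eta s_a^2\sum_{j<t}|q_a|^j\le\frac2\nu .
\end{equation}
The first bound holds because $\frac1n\sum_i(g_i)_a^2=s_a^2$. The second is clear for $q_a\ge0$, and for $q_a<0$ it follows from $1-|q_a|\ge\nu$ and $\eta s_a^2\le2$. The third follows from the second. We write $s_{ab}=\max(s_a,s_b)$.

\paragraph{The recursion.}
Let $v_k=\theta_k-x$, $w_k=v_k-\eta\nabla L(\theta_k)$ and $D_k=v_kv_k^T-\lambda S$. Define the noise by $z_k=v_{k+1}-w_k$ if $\|v_k\|\le2r$, and $z_k=0$ otherwise. Then $\E_kz_k=0$, where $\E_k$ conditions on $\theta_0,\dots,\theta_k$. Whenever $\|v_k\|\le2r$, we have $D_k=O(r^2)$, and Proposition~\ref{prop:taylor} with \eqref{eq:aligned} gives
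\begin{equation}\label{eq:rec}
v_{k+1}=w_k+z_k,\qquad w_k=Av_k-\eta\alpha v_0-\eta Q(D_k)+O\bigl(\eta r\sqrt{L(x)}+\eta r^3\bigr).
\end{equation}
In the same case, one summand of \eqref{eq:sgd} has covariance $\sigma^2G(\theta_k)+O(L(\theta_k))=\sigma^2(G+O(r))$, so
\begin{equation}\label{eq:cov}
\E_k[z_kz_k^T]=\eta\lambda G+O(\eta\lambda r).
\end{equation}
The noise enters $v_{k+1}v_{k+1}^T$ through this covariance and the martingale difference
\[
M_k=w_kz_k^T+z_kw_k^T+z_kz_k^T-\E_k[z_kz_k^T].
\]
A standard moment inequality for martingales gives the next statement (Appendix~\ref{sec:missing}).

\begin{proposition}\label{prop:noise}
With probability at least $1-2d^2m\exp(-\iota)$, for all $t\le m$ and all $a,b$,
\[
\sum_{k<t}A^{t-1-k}z_k=O(r/c)\qquad\text{and}\qquad\sum_{k<t}(M_k)_{ab}=O\bigl(r^2+s_{ab}\sqrt\tau\,r^2\bigr).
\]
\end{proposition}

From now on we work on this event, and the argument is deterministic. The main point is that $D_kg_i$ is small on average.

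\begin{proposition}\label{prop:average}
If $1\le t\le m$ and $\|v_k\|\le2r$ for all $k<t$, then $\eta\sum_{k<t}D_kg_i=O(r/\sqrt c)$ for every $i$.
\end{proposition}

\begin{proof}
For $k<t$, \eqref{eq:rec} gives $w_k=Av_k+O(\eta\alpha r+\eta r^2)$. Expand $v_{k+1}v_{k+1}^T$, use \eqref{eq:cov}, and subtract $\lambda$ times the identity $S=ASA+\eta G$. This gives
\[
D_{k+1}-AD_kA=M_k+O(\eta\alpha r^2+\eta r^3).
\]
Therefore
\begin{align*}
\sum_{k<t}(D_k-AD_kA)&=D_0-AD_{t-1}A+\sum_{k<t-1}(D_{k+1}-AD_kA)\\
&=\sum_{k<t-1}M_k+O(r^2+\tau r^3).
\end{align*}
Fix $a,b$, and put $s=s_{ab}$ and $X=\eta\bigl|\sum_{k<t}(D_k)_{ab}\bigr|$. The $(a,b)$ entry on the left has absolute value $(1-q_aq_b)X/\eta$, and $1-q_aq_b\ge1-\min(|q_a|,|q_b|)\ge\frac\nu2\eta s^2$. So Proposition~\ref{prop:noise} gives
\[
s^2X=O\bigl(r^2+\tau r^3+s\sqrt\tau\,r^2\bigr).
\]
Multiply by $X$, and apply the trivial bound $X=O(\tau r^2)$ in the first two terms:
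\[
(sX)^2=O\bigl(\tau r^4+\tau^2r^5+sX\cdot\sqrt\tau\,r^2\bigr).
\]
Hence $sX=O(\sqrt\tau\,r^2+\tau r^{5/2})$, which is $O(r/\sqrt c)$ by \eqref{eq:time}. The claim follows because $|(g_i)_b|\le\sqrt n\,s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The linear part of \eqref{eq:rec} has the solution
\[
u_t=\Bigl(A^t-\eta\alpha\sum_{j<t}A^j\Bigr)v_0,
\]
and $\|u_t\|\le(1+\alpha\tau)r\le3r/2$ for $t\le m$. At $t=m$ the matrix in parentheses has eigenvalues $q^m-\eta\alpha\sum_{j<m}q^j$, with $q$ among the $q_a$. If $q\ge0$, the sum lies in $[mq^m,m]$, so the eigenvalue lies in $[-\alpha\tau,1-\alpha\tau]\subseteq[-1/2,2/3]$. If $q<0$, the sum lies in $[0,1]$, so the eigenvalue has absolute value at most $(1-\nu)^m+\eta\alpha\le\exp(-2)+1/6$. Thus $\|u_m\|\le2r/3$.

It remains to prove $\|v_t-u_t\|\le r/12$ for $t\le m$. We use induction, starting from $v_0=u_0$. If the bound holds before time $t$, then $\|v_k\|\le2r$ for $k<t$. By \eqref{eq:rec}, \eqref{eq:time} and Proposition~\ref{prop:noise},
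\[
v_t-u_t=-\eta\sum_{k<t}A^{t-1-k}Q(D_k)+O(r/\sqrt c).
\]
There are two kinds of terms in $Q$. By Cauchy--Schwarz and \eqref{eq:spec}, the term $\tr(H_iD_k)g_i$ contributes to coordinate $a$ at most
\[
O(r^2)\,\eta s_a\sum_{j<t}|q_a|^j=O(\sqrt\tau\,r^2)=O(r/\sqrt c).
\]
For the term $H_iD_kg_i$, let $P_j=\eta\sum_{k<j}H_iD_kg_i$. Proposition~\ref{prop:average} gives $P_j=O(r/\sqrt c)$ for $j\le t$. Summing by parts and applying \eqref{eq:spec} in each coordinate,
\[
\sum_{k<t}A^{t-1-k}(P_{k+1}-P_k)=P_t-\sum_{k<t}\eta GA^{t-1-k}P_k=O(r/\sqrt c).
\]
So $\|v_t-u_t\|=O(r/\sqrt c)$, with a constant independent of $t$. This is at most $r/12$ for large $c$, which completes the induction. Finally, $\|v_m\|\le2r/3+r/12=3r/4$.
\end{proof}

\subsection{Global Convergence}\label{sec:global}

For $\theta$ such that $\Ball(\theta,r)$ meets $\cK$, define
\[
V(\theta)=\min_{y\in\Ball(\theta,r)}\tilde L(y).
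\]
This ball lies in $\cU$, so the minimum exists. Every minimizer belongs to $\cK$, and therefore $|V(\theta)|=O(\lambda)$.

\begin{lemma}\label{lem:ball}
Suppose that $\Ball(\theta,r)$ meets $\cK$ and that $\theta$ is not stationary.
\begin{enumerate}
\item[(i)] Every minimizer $x$ of $\tilde L$ on $\Ball(\theta,r)$ satisfies \eqref{eq:aligned} with $\theta_0=\theta$, for some $\alpha$.
\item[(ii)] If $\|x'-\theta\|\le3r/4$, then $V(\theta)\le\tilde L(x')-\lambda\epsilon r/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $r\le\gamma$, we have $\|\nabla\tilde L\|>\lambda\epsilon$ throughout $\Ball(\theta,r)$. A minimizer therefore lies on the boundary, and its gradient is a positive multiple of the inward normal. This gives (i).

For (ii), let $y$ minimize $\tilde L(y)+\frac{\lambda\epsilon}2\|y-x'\|$ over $\Ball(x',r/4)\subseteq\Ball(\theta,r)$. An interior minimizer would have $\|\nabla\tilde L(y)\|\le\lambda\epsilon/2$, so $\|y-x'\|=r/4$. Comparing $y$ with $x'$ gives $\tilde L(y)+\lambda\epsilon r/8\le\tilde L(x')$.
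\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Divide the run into rounds, starting at $T_0=0$. If $\theta_{T_j}$ is stationary, stop. Otherwise start round $j$: choose a minimizer $x_j\in\cK$ of $\tilde L$ on $\Ball(\theta_{T_j},r)$. By Lemma~\ref{lem:ball}(i), Lemma~\ref{lem:local} applies and supplies a length $m_j\le r/(\eta\lambda\epsilon)$. Set $T_{j+1}=T_j+m_j$. If $\|\theta_{T_{j+1}}-x_j\|>3r/4$, declare failure and stop. Each ball used here meets $\cK$, since it contains $\theta^*$ or the previous minimizer.

If round $j+1$ is started, then Lemma~\ref{lem:ball}(ii) with $x'=x_j$ gives
\[
V(\theta_{T_{j+1}})\le V(\theta_{T_j})-\lambda\epsilon r/8 .
\]
As $|V|=O(\lambda)$, there are at most $N=O(1/(\epsilon r))$ rounds, where $N$ is deterministic. By \eqref{eq:small} we have $\epsilon\ge c\lambda^{\delta/2}$, so their total length is at most
\[
\frac{Nr}{\eta\lambda\epsilon}=O\Bigl(\frac1{\eta\lambda\epsilon^2}\Bigr)=O(T/c^2)<T .
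\]
Apply Lemma~\ref{lem:local} conditionally on the past at the start of each round. A union bound shows that failure has probability at most $2d^2T\exp(-\iota)\le\zeta$. If there is no failure, the procedure stops at a stationary iterate.
\end{proof}

\paragraph{Comparison with \citet{damian}.}
Both proofs expand around a sequence of reference points. Choosing these points by minimization over a ball removes most of the other steps.
\begin{itemize}
\item Their coupling has accuracy about $\lambda^{(1+\delta)/2}$, which is finer than the fluctuations of SGD. They must therefore subtract an Ornstein--Uhlenbeck process and control it across all rounds, while its coefficients change with the random reference points. We need only accuracy $r/12$, which exceeds the fluctuations, so each round starts afresh.
\item To show that $\tilde L$ decreases, they compare two nonlinear regularized trajectories and weigh the descent along one against the error inherited from the previous round. They also maintain $L=O(\lambda^{1+\delta})$ at the reference points. This takes five propositions and two auxiliary lemmas. Here it is replaced by Lemma~\ref{lem:ball} and one use of the KL inequality.
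\item They average the quadratic term by solving the second moment recursion and estimating the resulting double sums with a family of contraction bounds. Proposition~\ref{prop:average} sums the recursion once, for the iterates themselves, and combines the result with the trivial bound.
\end{itemize}

\section{Discussion}\label{sec:discussion}

\subsection{Sources of the Argument}

The mechanism by which fluctuations act through the third derivative of $L$ is due to \citet{blanc}. From \citet{damian} we take the expansion in Proposition~\ref{prop:taylor}, the covariance $\lambda S$ and the recursion around it, and the observation that the factors $g_i$ suppress slowly mixing directions. All of these are derived here. The summed recursion is a finite-time version of a fluctuation--dissipation relation of the kind studied by \citet{yaida}.

The function $V$ is the \emph{ball envelope} of \citet{gruntkowska}, who also use the optimality condition in Lemma~\ref{lem:ball}(i). Measuring the progress of a stochastic method by an envelope, in order to find a nearby point with small gradient, follows the Moreau envelope analysis of \citet{davis}. The penalization in Lemma~\ref{lem:ball}(ii) is that of \citet{ekeland}. Our contribution is Lemma~\ref{lem:local} and its combination with this potential.

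\subsection{The Role of the Assumptions}

The KL inequality is used only to derive \eqref{eq:time}, where it shows that the residual part $E(x)$ of the Hessian is negligible during one round. The restriction $\delta\le1/2$ is needed only for the term $\tau r^{5/2}$ in Proposition~\ref{prop:average}. No lower bound on the nonzero $s_a$ is used.

\appendix

\section{Limitations}

Like the original theorem, Theorem~\ref{thm:main} says that a stationary point is visited, and it does not say that the iterates remain there. We do not reprove the finer trajectory coupling of \citet{damian}, which our argument avoids, or their extensions to classification, momentum and general noise. We have not optimized the constants.

\section{Missing Proofs}\label{sec:missing}

\begin{proof}[Proof of Proposition~\ref{prop:taylor}]
On $\cU$, \eqref{eq:basic} and \eqref{eq:small} give $\|E\|\le\nu\ell/4$ for large $c$. So each eigenvalue $\beta$ of $\nabla^2L$ satisfies $|\beta|\le2\ell$ and $\eta\beta\le2-\nu/2$. On this range, the function $-\frac1{2\eta}\log(1-\eta\beta/2)$ vanishes at $0$ and has derivative $\frac1{2(2-\eta\beta)}\in(0,1/\nu]$. Hence $R$ is defined and $|R|\le2d\ell/\nu$.

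For $\|v\|\le1$, Assumption~\ref{asm:smooth} gives
\begin{align*}
e_i(x+v)&=e_i(x)+g_i^Tv+\tfrac12v^TH_iv+O(\|v\|^3),\\
\nabla f_i(x+v)&=g_i+H_iv+O(\|v\|^2),\\
\nabla^2f_i(x+v)&=H_i+O(\|v\|).
\end{align*}
Multiply the first two lines, average over $i$, and use $|e_i(x)|\le\sqrt{2nL(x)}$. This gives \eqref{eq:gradL}. Substituting the same expansions in $G+E$ gives
\begin{align*}
\nabla^2L(x+v)-\nabla^2L(x)={}&\frac1n\sum_i\bigl(H_ivg_i^T+g_iv^TH_i+(g_i^Tv)H_i\bigr)\\
&+O\bigl(\sqrt{L(x)}\,\|v\|+\|v\|^2\bigr).
\end{align*}
The derivative of $H\mapsto-\frac1{2\eta}\log\det(I-\frac\eta2H)$ in the direction $\Delta$ is $\frac12\tr[(2I-\eta H)^{-1}\Delta]$. At $H=\nabla^2L(x)$ we have
\[
(2I-\eta H)^{-1}-S=(2I-\eta H)^{-1}\,\eta E(x)\,S=O\bigl(\sqrt{L(x)}\bigr).
\]
Therefore, as $v\to0$,
\begin{equation}\label{eq:increment}
R(x+v)-R(x)=\langle Q(S),v\rangle+O\bigl(\sqrt{L(x)}\,\|v\|\bigr)+o(\|v\|),
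\end{equation}
which implies \eqref{eq:gradR}.
\end{proof}

For a real random variable $Y$, write $\|Y\|_p=(\E|Y|^p)^{1/p}$. We use the following form of the Marcinkiewicz--Zygmund inequality.

\begin{lemma}[\citet{rio}]\label{lem:rio}
If $p>2$ and $Y_1,\dots,Y_t$ are real martingale differences with finite $p$th moments, then $\|\sum_kY_k\|_p^2\le(p-1)\sum_k\|Y_k\|_p^2$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
If $\|v_k\|>2r$, then $z_k$ and $M_k$ vanish. Otherwise $\|w_k\|=O(r)$, $|e_i(\theta_k)|=O(r)=O(\sigma)$, and $|(\nabla f_i(\theta_k))_a|=O(s_a+r)$ by \eqref{eq:spec}. Given the past, $(z_k)_a$ is then a sum of $B$ independent centered variables, each bounded by $O(\eta\sigma(s_a+r)/B)$. Lemma~\ref{lem:rio}, applied conditionally, gives
\[
\|(z_k)_a\|_{2\iota}=O\bigl(\sqrt{\iota\eta\lambda}\,(s_a+r)\bigr).
\]
In particular this norm is $O(r)$. By Cauchy--Schwarz,
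\begin{align*}
\|(M_k)_{ab}\|_\iota&\le O(r)\bigl(\|(z_k)_a\|_\iota+\|(z_k)_b\|_\iota\bigr)+2\|(z_k)_a\|_{2\iota}\|(z_k)_b\|_{2\iota}\\
&=O\bigl(r\sqrt{\iota\eta\lambda}\,(s_{ab}+r)\bigr).
\end{align*}
Now fix $t\le m$ and apply Lemma~\ref{lem:rio} to the sums over $k$. Using \eqref{eq:spec}, $\tau r^2\le1$ and $\iota^2\lambda=r^2/c^2$, we obtain
\begin{align*}
\Bigl\|\sum_{k<t}q_a^{t-1-k}(z_k)_a\Bigr\|_\iota^2&=O\Bigl(\iota^2\lambda\,\eta(s_a^2+r^2)\sum_{j<t}q_a^{2j}\Bigr)=O(r^2/c^2),\\
\Bigl\|\sum_{k<t}(M_k)_{ab}\Bigr\|_\iota^2&=O\bigl(\iota^2\lambda\,r^2\tau(s_{ab}^2+r^2)\bigr)=O\bigl(r^4(\tau s_{ab}^2+1)\bigr).
\end{align*}
Markov's inequality gives $\Pr[|Y|>3\|Y\|_\iota]\le\exp(-\iota)$. A union bound over the at most $2d^2m$ sums finishes the proof.
\end{proof}

\section{Extension to Nondifferentiable $R$}\label{sec:lipschitz}

Under Assumption~\ref{asm:smooth} alone, $R$ is locally Lipschitz on $\cU$, and so it is differentiable almost everywhere by Rademacher's theorem. Theorem~\ref{thm:main} still holds, with the point $y$ in Definition~\ref{def:stat} a point of differentiability.

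Define the continuous vector field $h=\nabla L+\lambda Q(S)$, where $Q$ and $S$ are computed at the point in question. The proofs of \eqref{eq:gradL} and \eqref{eq:increment} do not differentiate $R$. The proof of Lemma~\ref{lem:local} uses $\nabla\tilde L(x)$ and \eqref{eq:gradR} only through their consequence
\begin{equation}\label{eq:relaxed}
h(x)=\alpha(\theta_0-x)+O(\lambda r),
\end{equation}
whose error is absorbed by the $r^3$ term of \eqref{eq:rec}. It thus suffices to prove Lemma~\ref{lem:ball} with \eqref{eq:relaxed} in place of the gradient identity in \eqref{eq:aligned}.

Let $\theta$ be as in that lemma. By \eqref{eq:increment} and \eqref{eq:small}, there is $\omega=O(\lambda r)$ with $\omega\le\lambda\epsilon/8$ such that, for each $y\in\Ball(\theta,r)$,
\[
|\tilde L(y+v)-\tilde L(y)-\langle h(y),v\rangle|\le\omega\|v\|+o(\|v\|).
\]
Since $\theta$ is not stationary, $\|h\|\ge\lambda\epsilon-\omega\ge7\lambda\epsilon/8$ almost everywhere on the ball, and hence everywhere on it by continuity. An interior minimizer in either part of Lemma~\ref{lem:ball} would have $\|h\|\le\lambda\epsilon/2+\omega\le5\lambda\epsilon/8$. So both minimizers lie on the boundaries of their balls, and (ii) follows as before.

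For (i), write $h(x)=\alpha(\theta-x)+h_\perp$ with $h_\perp\perp\theta-x$. Minimality gives $\langle h(x),v\rangle\ge-\omega\|v\|$ whenever $\langle v,\theta-x\rangle>0$, and by continuity whenever $\langle v,\theta-x\rangle\ge0$. Taking $v=-h_\perp$ gives $\|h_\perp\|\le\omega$, which is \eqref{eq:relaxed}. Taking $v=\theta-x$ gives $\alpha r\ge-\omega$. Since also $|\alpha|r\ge\|h(x)\|-\omega\ge3\lambda\epsilon/4$, we conclude that $\alpha\ge\lambda\epsilon/(2r)$.\qed

\end{document}
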